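# An obstruction to matrix gains in observers for attitude and gyro biases

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how far the scalar gains of the Martin–Sarras observer for attitude and gyro biases can be generalized. With constant symmetric positive definite matrix gains, the observer is stable along every motion of bounded speed if and only if its two bias gains are proportional. For a small mismatch $\delta$, instability sets in at a speed of exact order $1/\delta$. The obstruction is general. Let the gains depend arbitrarily on the attitude and sublinearly on the angular velocity, and allow additional filter states, the averaged filter being stable. Then local stability along all periodic motions forces the linearized bias law to factor as a gradient law applied to a positive real averaged filter, up to a constant change of variable. Sublinearity cannot be relaxed: a filter gain growing linearly with the angular velocity gives global convergence with arbitrary anisotropic sensor weights.

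*Keywords:* Attitude estimation; nonlinear observer; gyro bias; averaging; positive realness.

## 1. Introduction

The orientation of a vehicle is commonly obtained by combining a biased rate gyro with two vector sensors, such as an accelerometer and a magnetometer. The three axes of a sensor need not be equally reliable, so one would like to weight them differently.

Existing designs treat this question in three ways: i) gains computed from a Riccati equation; ii) fixed gains and a gradient bias law; iii) fixed anisotropic gains under additional assumptions.

The first group accepts any noise covariance, at the cost of propagating a matrix; see Crassidis et al. (2007) and, for scalar measurements with gyro biases, Melis et al. (2026a).

The second group contains the complementary filter of Mahony et al. (2008), and the observers in Euclidean space of Batista et al. (2012), Martin and Sarras (2017) and Chang and Lee (2018). Their appeal is that one tuning serves for all motions of bounded speed. The observer of Martin and Sarras has nine states and propagates filtered rather than measured vectors. Its uniform global asymptotic stability is proved for scalar gains. A remark following the proof asserts that the four gains may be replaced by symmetric positive definite matrices, in order to accommodate unequal axes.

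In the third group, Espíndola and Tang (2022) allow matrix weights when a filter gain is large compared with the speed of the motion, and Melis et al. (2026b) handle incomplete vectors with an unbiased gyro. These are sufficient conditions. We know of no earlier result that says which fixed gains are impossible.

In this paper we prove such a result (Theorem 1). It covers gains that depend on the attitude in any way and on the angular velocity sublinearly, with any number of filter states, provided the averaged filter is stable. If no periodic motion destabilizes the observer, its linearized bias law must have the gradient structure of the second group. In particular, for an isotropic gyro, steady-state Kalman gains scheduled on the attitude can be destabilized as soon as one vector sensor is anisotropic (Corollary 6).

We then settle the case of matrix gains in the observer of Martin and Sarras. Their theorem is unaffected, but their remark holds exactly when the two bias gains are proportional (Theorem 8). A small mismatch $\delta$ is tolerated up to a speed of exact order $1/\delta$ (Theorem 10). Anisotropic sensor weights are impossible with sublinear filter gains, and possible, with global convergence, with linearly growing ones (Theorems 7 and 8).

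Two classical ideas are used. The first is that fast switching realizes convex combinations of linear systems (Liberzon, 2003). The second is the averaging analysis of slow adaptation by Riedle and Kokotović (1985) and Kokotović et al. (1985). That analysis starts from a gradient law with small gain and shows what happens when the positive real condition of Anderson (1977) fails. Here the gains are not small and the gradient form is a conclusion. The slow time scale is created by the motion, because the mean of all rotation matrices is zero.

Section 2 describes the class of observers. Section 3 proves the general obstruction, Section 4 treats matrix gains, and Section 5 gives two examples with the body at rest.

## 2. The design model

The attitude $R\in\mathrm{SO}(3)$ obeys $\dot R=R\omega_\times$, where $\omega_\times p:=\omega\times p$. A *motion* is a smooth curve $R(t)$, and its *speed* is $\sup_t|\omega(t)|$. The measurements are
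$$\alpha=R^T\alpha_i,\qquad \beta=R^T\beta_i,\qquad \omega_m=\omega+b,$$
with $\alpha_i,\beta_i$ constant and independent, and $b$ constant. The letter $a$ stands for $\alpha$ or $\beta$, and $\sum_a$ is the sum over both.

With $\hat\omega:=\omega_m-\hat b$, we consider the observers
$$\dot{\hat a}=\hat a\times\hat\omega+f_a,\qquad \dot\zeta=f_\zeta,\qquad \dot{\hat b}=f_b. \tag{1}$$
The optional filter state $\zeta$ has any finite dimension. The corrections $f_a,f_\zeta,f_b$ are smooth functions of the observer state and of the measurements, and vanish when $\hat\alpha=\alpha$, $\hat\beta=\beta$ and $\zeta=0$.

The errors $e_a:=\hat a-a$, $E_a:=Re_a$ and $e_b:=\hat b-b$ satisfy
$$\dot e_a=e_a\times\hat\omega-a\times e_b+f_a,\qquad \dot E_a=(Re_b)\times(a_i+E_a)+Rf_a. \tag{2}$$
Fix $b$ and set $x:=(E_\alpha,E_\beta,\zeta)\in\mathbb R^m$. The linearization at zero error is
$$\frac d{dt}\begin{pmatrix}x\\ e_b\end{pmatrix}=A(R,\omega)\begin{pmatrix}x\\ e_b\end{pmatrix},\qquad A(R,\omega):=\begin{pmatrix}-K(R,\omega)&CR\\ -G(R,\omega)&0\end{pmatrix}, \tag{3}$$
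where $Cw:=(w\times\alpha_i,\,w\times\beta_i,\,0)$.

An *observer on* $\mathrm{SO}(3)$ reads $\dot{\hat R}=\hat R(\hat\omega+f_R)_\times$, $\dot{\hat b}=f_b$, with smooth corrections vanishing at $\hat R=R$. It also leads to (3), with $R\hat R^T=\exp(x_\times)$ and $C=I$. We therefore study (3) for any constant $m\times3$ matrix $C$ and any continuous $K,G$. Gains that obey their own differential equation, as in a Riccati observer, are not covered.

A periodic motion is *destabilizing* if (3) has a Floquet multiplier of modulus greater than one. By the principle of linearized instability, zero is then an unstable equilibrium of the nonlinear error system.

We write $\mathrm j$ for the imaginary unit, a bar for complex conjugation, and $u_1,u_2,u_3$ for the canonical basis. The mean of a function $F(R)$ for the Haar probability measure is $\langle F\rangle$. Recall that $\langle R\rangle=0$ and $\langle R_{kl}R_{k'l'}\rangle=\frac13\delta_{kk'}\delta_{ll'}$. Hence, for any real or complex $3\times3$ matrix $Q$,
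$$\varphi_Q(R):=3\operatorname{tr}(Q^TR)\quad\text{satisfies}\quad\langle\varphi_Q\rangle=0,\quad\langle\varphi_QR\rangle=Q.$$

We will also use an elementary fact.

**(F)** If a linear map $F$ of a Euclidean space satisfies $v^TFp=0$ whenever $v\perp p$, then it is scalar.

Indeed, every nonzero vector is then an eigenvector.

## 3. The bias law

Set $K_0:=\langle K(R,0)\rangle$ and $G_0:=\langle G(R,0)\rangle$. We make two assumptions.

**(A1)** $\max_R\big(|K(R,\omega)|+|G(R,\omega)|\big)=o(|\omega|)$ as $|\omega|\to\infty$.

**(A2)** The eigenvalues of $K_0$ have positive real parts.

Define
$$J:=G_0K_0^{-1},\qquad D(R):=G(R,0)-JK(R,0),\qquad Z(s):=(sI+K_0)^{-1}C.$$
When $JC=0$, the variable $y:=e_b-Jx$ obeys $\dot y=-D(R)x$ at rest. So $D$ is the bias law after a constant change of variable, and $Z$ is the transfer matrix of the averaged filter.

**Theorem 1.** *Assume (A1), (A2), and that (3) has no destabilizing motion. Then $JC=0$ and*
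$$D(R)Z(s)=\Gamma R^TB(s)\qquad\text{for all }R\in\mathrm{SO}(3). \tag{4}$$
*Here $\Gamma$ is constant, symmetric and positive semidefinite. The $3\times3$ real rational matrix $B$ is stable, strictly proper and positive real: $B(\mathrm j\nu)+B(\mathrm j\nu)^*\ge0$ for all real $\nu$. Moreover,*
$$D(R)C=\Gamma R^TB_\infty \tag{5}$$
*for a constant symmetric positive semidefinite matrix $B_\infty$.*

The proof needs two lemmas.

**Lemma 2.** *Assume (A1). Let $\tilde A(t)$ be continuous and periodic, with values in the convex hull of $\{A(R,0):R\in\mathrm{SO}(3)\}$. If $\dot z=\tilde A(t)z$ has a multiplier of modulus greater than one, then (3) has a destabilizing motion.*

*Proof.* Approximate $\tilde A$ by step functions and apply the Lie product formula on each step. The monodromy matrix of $\tilde A$ is thus a limit of finite products
$$e^{t_nA(R_n,0)}\cdots e^{t_1A(R_1,0)},\qquad t_k>0.$$
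By continuity, one such product has spectral radius greater than one.

Let the body rest at $R_k$ for the time $t_k$, then move to the next attitude, cyclically, in a time $h$. Each transfer is a rescaling of a fixed smooth path that is constant near its ends, so $|\omega|\le c/h$. By (A1), the integral of $|A|$ over a transfer tends to zero with $h$. The transition matrices of the transfers therefore tend to $I$, and the motion is destabilizing for small $h$. ∎

**Lemma 3.** *Assume (A2), let the $U_{kl}(t)$ be continuous and $T$-periodic, and consider*
$$\dot x=-K_0x+\varepsilon(U_{11}x+U_{12}y),\qquad\dot y=\varepsilon(U_{21}x+U_{22}y). \tag{6}$$
*If $U_{22}\not\equiv0$, set $\Xi:=\int_0^TU_{22}\,dt$. If $U_{22}\equiv0$, set $\Xi:=\int_0^TU_{21}X\,dt$, where $X$ is the periodic solution of $\dot X=-K_0X+U_{12}$. If $\Xi$ has an eigenvalue with positive real part, then (6) has a multiplier of modulus greater than one for all small $\varepsilon>0$.*

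*Proof.* Set $n=1$ in the first case and $n=2$ in the second. In the second case, replace $x$ by $\xi:=x-\varepsilon Xy$. This periodic change of variable gives
$$\dot\xi=(-K_0+O(\varepsilon))\xi+O(\varepsilon^2)y,\qquad\dot y=\varepsilon U_{21}\xi+\varepsilon^2U_{21}Xy.$$
In both cases, variation of constants yields the monodromy matrix
$$\Phi=\begin{pmatrix}e^{-K_0T}+O(\varepsilon)&O(\varepsilon^n)\\ O(\varepsilon)&I+\varepsilon^n\Xi+O(\varepsilon^{n+1})\end{pmatrix}.$$
By the Schur complement formula, locally uniformly in $\sigma\in\mathbb C$,
$$\varepsilon^{-3n}\det\big(\Phi-(1+\varepsilon^n\sigma)I\big)\to\det(e^{-K_0T}-I)\det(\Xi-\sigma I).$$
The first factor is nonzero. By Hurwitz's theorem, each eigenvalue $\sigma$ of $\Xi$ gives a multiplier $1+\varepsilon^n\sigma+o(\varepsilon^n)$. ∎

*Proof of Theorem 1.*

*Step 1: a cone of matrices.* Let $\varphi(t,R)$ be real, continuous and periodic in $t$, with zero Haar mean for every $t$. For small $\varepsilon$, the function $1+\varepsilon\varphi$ is a probability density, so $\langle(1+\varepsilon\varphi)A(R,0)\rangle$ lies in the convex hull of Lemma 2.

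In the variables $x$ and $y=e_b-Jx$, the matrix $A(R,0)$ becomes
$$\begin{pmatrix}-K(R,0)+CRJ&CR\\ -D(R)-JCRJ&-JCR\end{pmatrix}.$$
Since $\langle D\rangle=0$ and $\langle R\rangle=0$, its weighted mean has the form (6). By the two lemmas, $\Xi$ has no eigenvalue with positive real part.

Take first $\varphi=\varphi_Q$ with $Q=-(JC)^T$. Then $U_{22}=JC(JC)^T$, which forces $JC=0$. For every $\varphi$ we now have
$$U_{22}=0,\qquad U_{21}=-\langle\varphi D\rangle,\qquad U_{12}=C\langle\varphi R\rangle.$$

For a continuous complex function $\psi$ on $\mathrm{SO}(3)$ with zero mean, and for real $\nu$, define
$$M(\psi,\nu):=\operatorname{Re}\big(\langle\bar\psi D\rangle\,Z(\mathrm j\nu)\,\langle\psi R\rangle\big).$$
Take a finite sum $\varphi=\sum_k\operatorname{Re}(\psi_ke^{\mathrm j\nu_kt})$ with distinct positive rational $\nu_k$. Then $X=\sum_k\operatorname{Re}\big(Z(\mathrm j\nu_k)\langle\psi_kR\rangle e^{\mathrm j\nu_kt}\big)$, and
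$$\Xi=-\frac T2\sum_kM(\psi_k,\nu_k).$$

Let $\mathcal M$ be the closed convex cone generated by all the $M(\psi,\nu)$. The matrix $M$ is continuous in $\nu$, quadratic in $\psi$, and satisfies $M(\psi,-\nu)=M(\bar\psi,\nu)$. The sums above are therefore dense in $\mathcal M$, and
$$\text{every matrix in }\mathcal M\text{ has its spectrum in }\{\operatorname{Re}s\ge0\}. \tag{7}$$

*Step 2: linearity in $R$.* Let $\Lambda(Q):=\langle\varphi_QD\rangle$, which is linear in $Q$. The function $\Lambda(R)$ is the $L^2$ projection of $D(R)$ on the linear functions of $R$.

Let $\psi$ be real and continuous, with $\langle\psi\rangle=0$ and $\langle\psi R\rangle=0$. By (7), for all $Q$ and all $\lambda\in\mathbb C$,
$$0\le\operatorname{tr}M(\varphi_Q+\lambda\psi,\nu)=\operatorname{tr}M(\varphi_Q,\nu)+\operatorname{Re}\big(\bar\lambda\operatorname{tr}(\langle\psi D\rangle Z(\mathrm j\nu)Q)\big).$$
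Hence $\langle\psi D\rangle Z(\mathrm j\nu)=0$. The real and imaginary parts of the entries of $(D(R)-\Lambda(R))Z(\mathrm j\nu)$ are thus orthogonal to all such $\psi$. They are themselves functions of this kind, so they vanish. By rationality,
$$D(R)Z(s)=\Lambda(R)Z(s). \tag{8}$$

*Step 3: the matrix $\Gamma$.* Let $H(Q):=\Lambda(Q)C$. Since $\mathrm j\nu Z(\mathrm j\nu)\to C$, we have for real $Q_1,Q_2$
$$\lim_{\nu\to+\infty}\nu M(\varphi_{Q_1+\mathrm jQ_2},\nu)=H(Q_1)Q_2-H(Q_2)Q_1.$$
Exchanging $Q_1$ and $Q_2$ changes the sign. So $\mathcal M$ contains the linear span of these matrices, and by (7) they have zero trace.

Define $3\times3$ matrices $H_{kl}$ by $H_{kl}p:=H(u_lp^T)u_k$. For $Q_1=u_lp^T$ and $Q_2=u_kq^T$, the limit above is $H_{kl}pq^T-H_{lk}qp^T$. Its trace vanishes for all $p,q$, so
$$H_{lk}=H_{kl}^T. \tag{9}$$
Thus $\Gamma:=H_{11}+H_{22}+H_{33}$ is symmetric. Taking $k=l$ and summing shows that
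$$\Gamma N\in\mathcal M\quad\text{for every skew-symmetric }N. \tag{10}$$

Set $\tau_s(Q',Q):=\operatorname{tr}(\Lambda(Q')Z(s)Q)$. By (7), the Hermitian form $Q\mapsto\operatorname{Re}\tau_{\mathrm j\nu}(\bar Q,Q)$ is nonnegative. Cauchy's theorem on a right half-disc gives $\int_{-\ell}^\ell Z(\mathrm j\nu)\,d\nu\to\pi C$. Hence, for real $Q$,
$$\pi\operatorname{tr}(H(Q)Q)=\int_{-\infty}^{\infty}\operatorname{Re}\tau_{\mathrm j\nu}(Q,Q)\,d\nu\ge0. \tag{11}$$
For $Q=u_kv^T$ this reads $v^TH_{kk}v\ge0$. Therefore $\Gamma\ge0$.

We next dispose of the kernel of $\Gamma$. If $\Gamma v=0$, then (11) is zero for each $Q_0=u_kv^T$. So $Q_0$ lies in the kernel of the Hermitian form for every $\nu$, which means
$$\tau_s(Q',Q_0)=-\tau_{-s}(Q_0,Q')\quad\text{for all real }Q'.$$
The two sides are strictly proper rational functions with poles in opposite open half-planes. Both are therefore zero, that is, $v^T\Lambda(Q')Z(s)=0$ and $\Lambda(u_kv^T)Z(s)=0$. If $\Pi$ is the orthogonal projector on the range $\mathcal V$ of $\Gamma$, we obtain
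$$\Lambda(Q)Z(s)=\Pi\,\Lambda(Q\Pi)Z(s). \tag{12}$$
If $\Gamma=0$, the theorem follows with $B=0$. Assume from now on that $\Gamma\ne0$.

*Step 4: the factorization.* Let $Q=Q\Pi$ be complex, let $M:=M(\varphi_Q,\nu)$, and let $N:=\Gamma^+M$, with $\Gamma^+$ the pseudoinverse. By (12), $M=\Gamma N$. By (10),
$$\Gamma(N+N^T)=2M+\Gamma(N^T-N)\in\mathcal M.$$
This matrix has the same spectrum as $\Gamma^{1/2}(N+N^T)\Gamma^{1/2}$. So (7) gives $v^TNv\ge0$ on $\mathcal V$, that is,
$$\operatorname{Re}\big(v^T\Gamma^+\Lambda(\bar Q)Z(\mathrm j\nu)Qv\big)\ge0\qquad(v\in\mathcal V). \tag{13}$$

Let $v,p\in\mathcal V$ with $|v|=1$ and $p\perp v$, and let $c,d\in\mathbb R^3$. Apply (13) to $Q=dv^T+\lambda cp^T$. Since $Qv=d$ for all $\lambda\in\mathbb C$, the coefficient of $\bar\lambda$ must vanish:
$$v^T\Gamma^+\Lambda(cp^T)Z(\mathrm j\nu)d=0.$$
By (F), applied to real and imaginary parts, the map $p\mapsto\Gamma^+\Lambda(cp^T)Z(\mathrm j\nu)d$ is scalar on $\mathcal V$.

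Fix a unit vector $v\in\mathcal V$ and define $B$ by $c^TB(s)d:=v^T\Gamma^+\Lambda(cv^T)Z(s)d$. This matrix is real rational, stable and strictly proper. We have shown that
$$\Lambda(cp^T)Z(s)=\Gamma pc^TB(s)$$
for $p\in\mathcal V$. For $p\in\ker\Gamma$, both sides vanish by (12). By linearity $\Lambda(Q)Z(s)=\Gamma Q^TB(s)$, and (8) gives (4). Inequality (13), with $Q=dv^T$ and $d$ complex, reads $\operatorname{Re}(d^*B(\mathrm j\nu)d)\ge0$.

Finally, set $B_\infty:=\lim_{s\to\infty}sB(s)$. Then (5) holds and $H_{kl}=(u_l^TB_\infty u_k)\Gamma$. So $B_\infty$ is symmetric by (9). It is positive semidefinite by (11) with $Q=cv^T$. ∎

**Remark 4.** Assumption (A2) excludes only a borderline case. If $K_0$ has an eigenvalue with negative real part, Lemma 2 applied to $\langle A(R,0)\rangle$ already gives a destabilizing motion.

**Remark 5.** For an observer on $\mathrm{SO}(3)$ we have $C=I$, hence $J=0$ and
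$$G(R,0)=\Gamma R^TB_\infty. \tag{14}$$
Out of all functions from $\mathrm{SO}(3)$ to $\mathbb R^{3\times3}$, only a family with eleven parameters remains. No member with $\Gamma,B_\infty>0$ can be excluded: with $K=kI$, $k>0$, the function $x^TB_\infty x+e_b^T\Gamma^{-1}e_b$ is nonincreasing along every motion.

Theorem 1 has a consequence for statistically optimal tuning. Let the gyro noise and the bias drift be white, with intensities $q_gI$ and $q_bI$, where $q_g,q_b>0$. Let the vector noises have positive definite intensities $N_\alpha,N_\beta$ in body axes, all noises being independent. The symmetric information matrix $\mathcal I(R)>0$ is defined by
$$w^T\mathcal I(R)w=\sum_a(w\times a_i)^TRN_a^{-1}R^T(w\times a_i).$$
At rest, the linearized filtering problem splits along the eigenvectors of $\mathcal I$ into three double integrators. Its steady-state Kalman gains are therefore
$$K(R,0)=\big(q_g\mathcal I+2\sqrt{q_b}\,\mathcal I^{1/2}\big)^{1/2},\qquad G(R,0)=\sqrt{q_b}\,R^T\mathcal I^{1/2}. \tag{15}$$

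**Corollary 6.** *Suppose $N_\alpha$ or $N_\beta$ is not scalar. Then every observer on $\mathrm{SO}(3)$ that satisfies (A1) and has the gains (15) at every attitude has a destabilizing motion.*

*Proof.* Since $K(R,0)$ is symmetric positive definite, (A2) holds. Suppose there is no destabilizing motion. Then (14) gives
$$q_b\mathcal I=G^TG=B_\infty R\Gamma^2R^TB_\infty,$$
so $\Gamma$ and $B_\infty$ are invertible. By definition $\alpha_i^T\mathcal I\beta_i=0$. The nonzero vectors $p:=B_\infty\alpha_i$ and $q:=B_\infty\beta_i$ thus satisfy $p^TR\Gamma^2R^Tq=0$ for all $R$.

Choosing $R^Tp$ along an eigenvector of $\Gamma$ shows that $p\perp q$. Then (F) shows that $\Gamma^2$ is scalar, so $\mathcal I$ is constant. With $n:=\alpha_i\times\beta_i$, we have $\alpha_i^T\mathcal I\alpha_i=n^TRN_\beta^{-1}R^Tn$. Hence $N_\beta$ is scalar, and likewise $N_\alpha$. This is a contradiction. ∎

## 4. The observer with matrix gains

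We now consider
$$\begin{aligned}\dot{\hat a}&=\hat a\times\hat\omega-\big(K_a+\kappa_a(\hat\omega)I\big)(\hat a-a),\\ \dot{\hat b}&=\sum_aL_a\Big(\big(W_a(\hat a-a)\big)\times a\Big).\end{aligned} \tag{16}$$
The matrices $K_a,L_a,W_a$ are constant, symmetric and positive definite, and the functions $\kappa_a\ge0$ are smooth. The weight $W_a$ acts on the axes of sensor $a$. For $W_a=I$ and $\kappa_a=0$, the bias law is $L_\alpha(\hat\alpha\times\alpha)+L_\beta(\hat\beta\times\beta)$, and (16) is the observer of Martin and Sarras with matrix gains.

We call (16) *convergent* if, along every motion of finite speed, zero error is uniformly globally asymptotically stable and locally exponentially stable. Let $w_a^-\le w_a^+$ be the extreme eigenvalues of $W_a$, and set
$$\chi_a:=\frac{w_a^+-w_a^-}{2\sqrt{w_a^+w_a^-}}.$$

**Theorem 7.** *Assume $L_\alpha=L_\beta=\Gamma$, $W_aK_a+K_aW_a>0$, and $\kappa_a(u)\ge\chi_a|u|$ for all $u\in\mathbb R^3$. Then (16) is convergent.*

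For instance, any weights are admissible with $K_a=k_aI$ and $\kappa_a(u)=\chi_a\sqrt{1+|u|^2}$. No bound on the speed or on the bias has to be known.

*Proof.* We first recall a form of Kantorovich's inequality, dropping the index $a$. Let $|p|=1$ and $w:=p^TWp$. From $(w^+I-W)(W-w^-I)\ge0$ we get
$$|Wp|^2\le(w^++w^-)w-w^+w^-\le(1+\chi^2)w^2.$$
The component of $Wp$ orthogonal to $p$ thus has norm at most $\chi w$. By homogeneity,
$$|p^TW(p\times u)|\le\chi|u|\,p^TWp\qquad\text{for all }p,u. \tag{17}$$

We use an energy and a cross term, as in Chang and Lee (2018):
$$V_1:=\frac12\sum_ae_a^TW_ae_a+\frac12e_b^T\Gamma^{-1}e_b,\qquad V_2:=\sum_ae_a^T(a\times e_b).$$
Note that $|x|^2=|e_\alpha|^2+|e_\beta|^2$. In $\dot V_1$, the terms $-(W_ae_a)^T(a\times e_b)$ cancel against the bias law. By (2) and (17), for some $\lambda>0$,
$$\dot V_1=\sum_a\Big(e_a^TW_a(e_a\times\hat\omega)-\kappa_a(\hat\omega)e_a^TW_ae_a-e_a^TW_aK_ae_a\Big)\le-\lambda|x|^2.$$
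This proves uniform global stability.

Since $\alpha_i,\beta_i$ are independent, $\sum_a|a\times e_b|^2\ge\mu|e_b|^2$ for some $\mu>0$. Wherever
$$1+|\omega|+|e_b|+\sum_a\kappa_a(\hat\omega)\le\rho, \tag{18}$$
equations (2) and (16) give
$$\dot V_2\le-\mu|e_b|^2+c\rho|x||e_b|+c|x|^2\le-\frac\mu2|e_b|^2+c'\rho^2|x|^2,$$
with $c,c'$ independent of $\rho$. Let $V:=V_1+\eta\rho^{-2}V_2$. For a small $\eta>0$ independent of $\rho\ge1$,
$$\frac12V_1\le V\le2V_1,\qquad\dot V\le-\frac\lambda2|x|^2-\frac{\eta\mu}{2\rho^2}|e_b|^2. \tag{19}$$

For a given speed, (18) holds with some $\rho$ on each sublevel set of $V_1$. These sets are invariant, so the convergence is exponential on each of them, uniformly in the initial time. ∎

**Theorem 8.** *Assume $\kappa_a(u)=o(|u|)$ as $|u|\to\infty$, for example $\kappa_a=0$. The following are equivalent:*

1. *the observer (16) is convergent;*
2. *it has no destabilizing motion;*
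3. *$W_\alpha$ and $W_\beta$ are scalar, and $L_\alpha$ and $L_\beta$ are proportional.*

*Proof.* Under 3, the scalar factors can be moved from $L_a$ to $W_a$, and Theorem 7 applies with $\chi_a=0$. So 3 implies 1. Clearly 1 implies 2.

Assume 2. The linearization of (16) has
$$K(R,\omega)=\operatorname{diag}_a\big(RK_aR^T+\kappa_a(\omega)I\big),\qquad G(R)x=-\sum_aL_a\big((W_aR^TE_a)\times R^Ta_i\big).$$
Both (A1) and (A2) hold. Since $\langle R^TE_aa_i^TR\rangle=\frac13(a_i^TE_a)I$, the mean of $(W_aR^TE_a)\times R^Ta_i$ is $\frac13(a_i^TE_a)\sum_k(W_av_k)\times v_k$, for any orthonormal basis $(v_k)$. An eigenbasis of $W_a$ shows that this is zero. Hence $J=0$ and $D=G$.

Let $n:=\alpha_i\times\beta_i$. Applying (5) to the vector $\alpha_i$ gives
$$-L_\beta\big((W_\beta R^Tn)\times R^T\beta_i\big)=\Gamma R^TB_\infty\alpha_i. \tag{20}$$
The values of the left side span $\mathbb R^3$, as one sees by taking $R^Tn$ along the eigenvectors of $W_\beta$. So $\Gamma$ is invertible and $B_\infty\alpha_i\neq0$.

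The half-turn $\Theta$ about $n\times\beta_i$ reverses both $n$ and $\beta_i$. Replacing $R^T$ by $R^T\Theta$ therefore leaves the left side of (20) unchanged. So $\Theta$ fixes $B_\infty\alpha_i$, and $B_\infty\alpha_i=-\gamma\,n\times\beta_i$ with $\gamma\ne0$. With $F:=\gamma L_\beta^{-1}\Gamma$, equation (20) becomes
$$(W_\beta p)\times q=F(p\times q)\qquad\text{for all orthonormal }p,q.$$

The inner product with $q$ gives $q^TF(p\times q)=0$, so $F=cI$ by (F). Then $(W_\beta p-cp)\times q=0$ for all $q\perp p$, so $W_\beta=cI$. Moreover $L_\beta$ is a multiple of $\Gamma$. Exchanging $\alpha$ and $\beta$, with the same $\Gamma$, proves 3. ∎

**Remark 9.** Theorems 7 and 8 show that linear growth is the exact order needed for anisotropic weights in (16), and that $o(|\omega|)$ cannot be replaced by $O(|\omega|)$ in (A1). They also reveal a cost of propagating filtered vectors. The unfiltered prediction $a\times\hat\omega$ differs from $\hat a\times\hat\omega$ by $-e_a\times\hat\omega$. This is a correction with a gain linear in $\hat\omega$, and it removes the indefinite term from $\dot V_1$.

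We now determine how fast the body must turn to reveal a small mismatch. Take $W_a=I$, $\kappa_a=0$ and
$$L_\alpha=l_\alpha(\Gamma+\delta S),\qquad L_\beta=l_\beta(\Gamma-\delta S), \tag{21}$$
where $l_a>0$, $\Gamma$ is symmetric positive definite, and $S$ is symmetric and not a multiple of $\Gamma$.

**Theorem 10.** *For fixed $a_i,K_a,l_a,\Gamma,S$, there are $c_1,c_2,\delta_0>0$ such that, for $0<\delta<\delta_0$:*

*(a) along every motion of speed at most $c_1/\delta$, every initial error of norm at most $c_1/\delta$ converges exponentially to zero, and zero is exponentially stable;*

*(b) some motion of speed at most $c_2/\delta$ is destabilizing.*

*Proof.* (a) For $\delta=0$, the observer is that of Theorem 7 with $W_a=l_aI$. We keep the corresponding functions $V_1,V_2,V$. The bound on $\dot V_2$ holds uniformly for $\delta\le1$, and the bound on $\dot V$ in (19) acquires one more term, $c''\delta|x||e_b|$. It remains negative definite if
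$$c''\delta\rho<\sqrt{\lambda\eta\mu}. \tag{22}$$

Let $r:=c_1/\delta$ and take $\delta_0\le c_1$, so that $r\ge1$. Since $\frac12V_1\le V\le2V_1$, there is a constant $c_3$, independent of $r$ and $\rho$, such that the values of $V$ on the sphere of radius $c_3r$ exceed those on the ball of radius $r$. On the ball of radius $c_3r$, condition (18) holds with $\rho=(2+c_3)r$. Then $\delta\rho=(2+c_3)c_1$, and (22) holds for small $c_1$. The solution stays in that ball and converges exponentially.

(b) We first find an unstable mean of $A$, then realize it by a motion.

The matrix $A$ is a linear function of $F(R):=(R,RK_\alpha R^T,RK_\beta R^T)$. Let $k_a:=\frac13\operatorname{tr}K_a$. For real $Q$,
$$\langle(1+\varphi_Q)F\rangle=F_Q:=(Q,k_\alpha I,k_\beta I).$$
To see that $\langle\varphi_QRK_aR^T\rangle=0$, replace $R$ by $R\Theta$, where $\Theta$ is the identity or a half-turn about one of three orthogonal eigenvectors of $K_a$. These four matrices commute with $K_a$ and sum to zero.

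Let $A_Q$ be the corresponding mean of $A$. Set
$$P_a:=|a_i|^2I-a_ia_i^T,\qquad P_\pm:=\frac{l_\alpha}{k_\alpha}P_\alpha\pm\frac{l_\beta}{k_\beta}P_\beta,\qquad S':=\Gamma^{-1}S,\qquad P':=P_-P_+^{-1}.$$
Here $P_+>0$. With $Y:=Q^T$, the Schur complement formula gives
$$\det(-A_Q)=\det K_0\,\det\Big(\sum_a\frac1{k_a}L_aQ^TP_a\Big)\det Q=c_0\det Y\,\det(Y+\delta S'YP'), \tag{23}$$
where $c_0:=\det K_0\det\Gamma\det P_+>0$.

The matrix $S'$ is not scalar by assumption. Neither is $P'$, because $P_\alpha$ and $P_\beta$ have different kernels. Choose nonzero $p,q$ such that $p$ is not an eigenvector of $P'$ and $q$ is not an eigenvector of $S'^T$. Let $Y_0$ have kernel $\mathbb Rp$ and range $q^\perp$, and let it map the component of $P'p$ in $p^\perp$ to the component of $S'^Tq$ in $q^\perp$. The adjugate of $Y_0$ is a nonzero multiple of $pq^T$, and $q^TS'Y_0P'p\neq0$. Hence
$$\vartheta:=\operatorname{tr}\big(\operatorname{adj}(Y_0)\,S'Y_0P'\big)\ne0.$$

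Define $Q_\delta^T:=Y_0-\frac\delta2S'Y_0P'$. After scaling down $Y_0$, we have $1+\varphi_{Q_\delta}>0$ for all $\delta\in[0,1]$. For $Y=Q_\delta^T$, the last two determinants in (23) are $\mp\frac12\vartheta\delta+O(\delta^2)$. Therefore
$$\det(-A_{Q_\delta})=-\tfrac14c_0\vartheta^2\delta^2+O(\delta^3). \tag{24}$$

The points $F_{Q_0}$ and $F_{Q_1}$ are means of $F$ for positive densities, so they lie in the relative interior of the convex hull of $F(\mathrm{SO}(3))$. There are thus finitely many attitudes whose images have a convex hull containing relative neighborhoods of both points. Let $\gamma:[0,1]\to\mathrm{SO}(3)$ be a smooth path through these attitudes, constant near its ends.

The means $\int_0^1\varrho\,F(\gamma)\,d\sigma$, over smooth positive probability densities $\varrho$ on $[0,1]$, form a dense convex subset of the convex hull of $F(\gamma([0,1]))$. This subset contains the relative interior of that hull. So there are such densities $\varrho_0,\varrho_1$ with means $F_{Q_0},F_{Q_1}$. Then $\varrho_\delta:=(1-\delta)\varrho_0+\delta\varrho_1$ gives the mean $F_{Q_\delta}$, and it is bounded below uniformly in $\delta$.

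For $h>0$, set $R(t):=\gamma(\sigma)$ at the time $t=h\int_0^\sigma\varrho_\delta$. Extend $R$ from $[0,h]$ to an even $2h$-periodic function. This is a smooth motion of speed at most $c_4/h$, with $c_4$ independent of $\delta$. Along it, $A(t)$ has mean $A_{Q_\delta}$ and is bounded uniformly in $h$ and $\delta$.

As in the splitting of Strang (1968), time symmetry gains one order. Since $A(2h-t)=A(t)$,
$$\iint_{0<t'<t<2h}A(t)A(t')\,dt'dt=\frac12\Big(\int_0^{2h}A\,dt\Big)^2.$$
By the Peano–Baker series, the monodromy matrix is $e^{2hA_{Q_\delta}}+O(h^3)$. For small $h$ it therefore equals $e^{2hA'}$, with a real matrix $A'=A_{Q_\delta}+O(h^2)$, uniformly in $\delta$.

Take $h=c_5\delta$ with $c_5$ small. By (24), $\det(-A')<0$ for small $\delta$. The characteristic polynomial of $A'$ then has a positive root. The motion is destabilizing, and its speed is at most $c_4/(c_5\delta)$. ∎

## 5. Examples

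Both examples have the body at rest, with $R=I$, $W_a=I$, $\kappa_a=0$ and $K_a=kI$.

A large mismatch can destroy local stability without any motion. Take $\alpha_i=u_1$, $\beta_i=u_2$ and
$$L_\alpha=\begin{pmatrix}5&2&0\\2&1&0\\0&0&1\end{pmatrix},\qquad L_\beta=\begin{pmatrix}1&2&0\\2&5&0\\0&0&1\end{pmatrix}.$$
Both matrices are positive definite. As in (23), $\det(-A)=k^3\det(L_\alpha P_\alpha+L_\beta P_\beta)=-6k^3$. So $A$ has a positive eigenvalue for every $k>0$.

An arbitrarily small mismatch can destroy global stability. Let $0<\theta<\pi/2$, $c:=\cos\theta$, $s:=\sin\theta$, and
$$\alpha_i=(c,s,0)^T,\qquad\beta_i=(c,-s,0)^T.$$
Any two independent unit vectors have this form in suitable axes. Use the gains (21) with $\Gamma=I$, $l_\alpha=l_\beta=l$ and $S=u_1u_3^T+u_3u_1^T$.

**Proposition 11.** *For these data, all $k,l>0$ and all $\delta\in(0,1)$, the error system has an equilibrium with $|e_b|=k\tan\theta/\delta$. It also has solutions with $|e_b(t)|/t\to l\delta\sin2\theta$.*

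*Proof.* We look for solutions of the form
$$\hat\alpha=(c,sz_1,sz_2)^T,\qquad\hat\beta=(c,-sz_1,-sz_2)^T,\qquad e_b=ru_1.$$
Then $\hat\omega=-ru_1$, and
$$\hat\alpha\times\alpha=\begin{pmatrix}-s^2z_2\\ csz_2\\ cs(1-z_1)\end{pmatrix},\qquad\hat\beta\times\beta=\begin{pmatrix}-s^2z_2\\ -csz_2\\ -cs(1-z_1)\end{pmatrix}.$$
Set $z:=z_1+\mathrm jz_2$, $\lambda:=2ls^2$, $\mu:=2l\delta cs$ and $g:=\mu-\mathrm j\lambda$. The observer reduces exactly to
$$\dot z=(\mathrm jr-k)z+k,\qquad\dot r=\mu(1-z_1)-\lambda z_2=\mu-\operatorname{Re}(gz).$$

The first equation is at equilibrium when $z=z_*(r):=k/(k-\mathrm jr)$. There $\dot r=r(\mu r-\lambda k)/(k^2+r^2)$, which vanishes at $r=\lambda k/\mu=k\tan\theta/\delta$.

For the second claim, $w:=z-z_*(r)$ obeys
$$\dot w=(\mathrm jr-k)w-\frac{\mathrm jk\dot r}{(k-\mathrm jr)^2}. \tag{25}$$
Let $\varepsilon:=\mu/(4|g|)$ and $r_0>\max\big(k/\varepsilon,\sqrt{6|g|}\big)$. In the region $r\ge r_0$, $|w|\le\varepsilon$, we have $|z|\le2\varepsilon$, hence $\mu/2\le\dot r\le3\mu/2$. Where $|w|=\varepsilon$,
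$$\frac d{dt}|w|\le-k\varepsilon+\frac{3k\mu}{2r_0^2}<0.$$
The region is therefore invariant, and $r\to\infty$ in it. By (25), $w\to0$. Hence $z\to0$ and $\dot r\to\mu=l\delta\sin2\theta$. ∎

The order $1/\delta$ of the radius in Theorem 10(a) thus cannot be improved in general. With the values $k=10$ and $2\theta=\pi/4$ of the simulation of Martin and Sarras, the false equilibrium lies at $|e_b|\approx4.14/\delta$ rad/s. For small $\delta$ this is far beyond any physical bias, so the example concerns the global guarantee and not ordinary operation.

## 6. Conclusion

For observers with gains sublinear in the angular velocity and a stable averaged filter, stability along all periodic motions imposes the gradient factorization (4) on the linearized bias law. In the observer of Martin and Sarras, this leaves arbitrary positive definite filter gains, one common adaptation matrix, and one scalar weight per sensor. A small mismatch $\delta$ between the bias gains is tolerated up to a speed of exact order $1/\delta$. Anisotropic sensor weights can be used with a global guarantee once the filter gains are allowed to grow linearly with the estimated angular velocity.
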